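# The Pfaffian Structure of Latent Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Two proxies identify the treatment effects of $k$ hidden classes when one population is sampled many times. We study data divided into $G$ strata of $m$ units. Class proportions, treatment assignment, baseline outcomes and both proxy laws may change arbitrarily between strata. Only the $k$ effects are shared. We show that a product of two Pfaffians, computed from $2k$ units, is unbiased for a multiple of the polynomial whose roots are the effects. Strata of size $2k$ therefore identify the effects whenever the average multiplier is nonzero. Strata of size $2k-1$ do not, even with noiseless proxies. The roots of the averaged statistic attain the minimax rate $m^{-1/2}G^{-1/(2\nu)}$ for every $m\ge2k$ and $G\ge1$, where $\nu$ is the number of effects allowed to collide. We also obtain a minimax test of effect homogeneity. With $d$ continuous covariates and smoothness $s$, separated constant effects can be estimated at the root-$n$ rate exactly when $s\ge d/4$.

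## 1. Introduction

*Plants in a pot.* When Darwin compared crossed and self-fertilized maize, he grew the plants in pairs, so that each difference in height cancelled whatever the pot contributed (Fisher, 1935). Neyman and Scott (1948) showed why such cancellations matter: if every small group brings its own nuisance parameters, even maximum likelihood can be inconsistent. Mantel and Haenszel (1959) found a cancellation for stratified tables. Matched studies and fixed-effects regression rest on the same principle.

A paired difference removes only what the two units share. Two patients in one clinic may belong to different hidden classes, and class may govern both who is treated and who benefits. Mazaheri, Squires and Uhler (2025) showed that two proxies identify the class-specific effects. Virk, Mazaheri and Wu (2026), henceforth VMW, expressed these effects as the eigenvalues of an observable operator $\Delta\widetilde{\mathbf Q}$. They noted that its spectrum is unchanged across environments that share the target proxy's class means and the potential-outcome means.

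Estimating this operator requires a large sample from one environment. With many small clinics, schools or families, no stratum supplies one. Pooling $G$ strata creates up to $kG$ classes. Class labels cannot be aligned either, because the same proxy reading may mean different things in different strata.

We show that the paired difference has an exact analogue for $k$ hidden classes. It recovers the characteristic polynomial of $\Delta\widetilde{\mathbf Q}$ without estimating the operator or any nuisance parameter.

**Contributions.** **First**, we give an unbiased estimating equation for all $k$ latent effects from $2k$ units. It is valid without rank, positivity or eigengap conditions, and it is doubly robust.

**Second**, we prove that $2k$ is the exact identification threshold for the stratum size.

**Third**, we determine the minimax rate for every stratum size, number of strata and multiplicity of effects. One estimator, with no tuning parameter, attains all these rates. We also construct a rate-optimal heterogeneity test, a direction VMW left open.

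**Lastly**, we find the exact smoothness threshold for root-$n$ estimation with continuous covariates. It does not depend on $k$.

## 2. Related Work

**Proxy Methods for Latent Effects.** Eigendecomposition arguments for proxies go back at least to Hu (2008) and Kuroki and Pearl (2014). Deaner (2023) and Saha, Bates and Shah (2026) apply decomposition methods to effect heterogeneity. Guo et al. (2026) derive influence-function estimators under rate conditions on estimated nuisances. These methods need consistent estimates of the relevant conditional laws, which bounded strata do not provide. VMW's bounds for matched eigenvalues and mixture weights also need an eigengap.

**Incidental Parameters and Determinants.** Our identity is a functional-differencing equation in the sense of Bonhomme (2012). Its algebra belongs to the integral formulas of Andréief and de Bruijn (see de Bruijn, 1955). Kong (2020) used unbiased determinants from a bounded number of observations to factor out unknown noise channels in peer prediction. Here the statistic must also cancel unknown baselines and pair the two arms class by class. The threshold $2k-1$ of Vandermeulen and Scott (2019) concerns a different problem, in which all members of a group have the same class.

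**Rates for Finite Mixtures.** Colliding atoms produce fractional rates in ordinary mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). The exponent $1/(2k)$ appears in deconvolution with equal weights (Hundrieser et al., 2025). Our lower bounds on rates use moment matching from this literature.

**Smooth Nuisances.** The threshold $d/4$ is familiar without hidden classes (Robins et al., 2009). Section 6.3 combines our identity with independent undersmoothed pilot estimates, following Newey and Robins (2018). Its lower bound adapts constructions of Robins et al. (2009) and Shen et al. (2020).

## 3. Preliminaries

We observe $G$ independent strata, each containing $m$ i.i.d. units $(Z,X,T,Y)$. The treatment $T$ is binary, $Y$ is the outcome, and $Z,X$ are proxy vectors. Each unit has a hidden class $U\in\{1,\dots,k\}$, with $k$ known. We assume $\|Z\|,\|X\|,|Y|\le1$. Outside Section 6.3 the proxies may take values in separable Hilbert spaces, so their inner products may be bounded kernels.

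### 3.1 Structural Causal Assumptions

**Assumption 1 (Proxy Structure).** Within each stratum, $Y=Y^{(T)}$ and

$$Z\perp (X,Y)\mid (T,U),\qquad X\perp (Y,T)\mid U,\qquad Y^{(t)}\perp T\mid U .$$

This is VMW's model, imposed stratum by stratum. Write $\mu_t(u)=\mathbb E[Y^{(t)}\mid U=u]\in[-1,1]$.

**Assumption 2 (Shared Effects).** There are numbers $\tau_1\le\dots\le\tau_k$ such that the classes of every stratum can be numbered to satisfy $\mu_1(u)-\mu_0(u)=\tau_u$.

Nothing else links the strata.

### 3.2 Matrix Definitions and Stratum Weights

Within a stratum, let $q(u,t)=\Pr(U=u,T=t)$ and $p_u=\Pr(U=u)$. Let $\mathbf A_t$ and $\mathbf B$ have columns

$$\mathbf a_t(u)=\mathbb E[Z\mid U=u,T=t],\qquad \mathbf b(u)=\mathbb E[X\mid U=u].$$

The *weight* of the stratum is

$$w=\det(\mathbf A_0^\top\mathbf A_1)\,\det(\mathbf B^\top\mathbf B)\prod_{u=1}^k q(u,0)\,q(u,1).$$

It vanishes if positivity fails or a proxy matrix is rank deficient. Otherwise it is positive when $\mathbf A_0=\mathbf A_1$, and more generally when $\det(\mathbf A_0^\top\mathbf A_1)>0$. Define

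$$P(\lambda)=\prod_u(\lambda-\tau_u),\qquad N_{\mathbf p}(\lambda)=\sum_u p_u\prod_{v\ne u}(\lambda-\tau_v).$$

Then $N_{\mathbf p}/P=\sum_u p_u/(\lambda-\tau_u)$ encodes the law of the latent effect.

## 4. The Geometry of a Matched Set

The Pfaffian $\operatorname{Pf}\mathbf K$ of an antisymmetric $2k\times2k$ matrix is the signed sum, over all pairings of its indices, of the products of the paired entries.

**Definition 1 (Matched Pfaffian).** For units $1,\dots,2k$, put $R_i=\lambda T_i-Y_i$ and

$$\mathbf J_{ij}=\langle Z_i,Z_j\rangle(T_j-T_i),\qquad \mathbf K_{ij}=\langle X_i,X_j\rangle(R_j-R_i).$$

Given a further unit $0$, put $\mathbf E_{ij}=\langle X_i,X_0\rangle T_j-\langle X_j,X_0\rangle T_i$. Define

$$H_\lambda=\frac{\operatorname{Pf}\mathbf J\,\operatorname{Pf}\mathbf K}{(2k)!},\qquad H^+_\lambda=\frac{\operatorname{Pf}\mathbf J}{(2k)!}\,\frac{d}{dz}\operatorname{Pf}(\mathbf K+z\mathbf E)\Big|_{z=0}.$$

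These are polynomials in $\lambda$ of degree at most $k$.

**Theorem 4.1 (Pfaffian Identity).** Under Assumptions 1 and 2, independent units from one stratum satisfy

$$\mathbb E H_\lambda=w\,P(\lambda),\qquad \mathbb E H_\lambda^+=w\,N_{\mathbf p}(\lambda).$$

For $k=1$ and $X=Z=1$, this is the paired-difference equation. For general $k$, there are $2k$ combinations of class and treatment. Antisymmetry cancels every configuration in which two units share a combination. The surviving configurations have exactly one treated unit and one control from each class. In expectation, the statistic therefore matches on $U$.

If treatment can change $Z$ arbitrarily, $w$ may be negative or zero despite full rank. A second matched set removes this difficulty.

**Proposition 4.2 (Arbitrary Reference Proxies).** Take $2k$ further units, marked by primes, and replace $\operatorname{Pf}\mathbf J$ by

$$\frac1{(2k)!}\det\big[\langle Z_i,Z'_j\rangle\mathbf 1\{T_i=T'_j\}\big]\,\operatorname{Pf}\big[\langle X_i',X_j'\rangle(T_j'-T_i')\big].$$

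Theorem 4.1 and the upper bounds of Theorems 6.1 and 6.2 then hold with $2k$ more units, and with $w$ replaced by

$$\det(\mathbf A_0^\top\mathbf A_0)\det(\mathbf A_1^\top\mathbf A_1)\det(\mathbf B^\top\mathbf B)^2\prod_{u,t}q(u,t)^2 .$$

This weight is nonnegative. It is positive exactly under VMW's full-rank and positivity assumptions.

**Proposition 4.3 (Double Robustness).** Let $2k$ independent units come from possibly different strata satisfying Assumptions 1 and 2. Suppose that either of the following is the same for all the units:

1. the outcome quantities $\mathbf B$ and $\mu_0$;
2. the treatment quantities $q(u,t)\mathbf a_t(u)$, for all $u,t$.

Then $\mathbb EH_\lambda$ is a constant multiple of $P(\lambda)$.

## 5. Identification and Invariance

In the next theorem, strata are drawn independently from an unrestricted distribution over stratum laws.

**Theorem 5.1 (Exact Threshold).**

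1. If $m\ge2k$ and $\mathbb Ew\ne0$, the distribution of the data from one stratum determines $\tau_1,\dots,\tau_k$.
2. Let $m<2k$, and let $\boldsymbol\tau\in(-1,1)^k$ have distinct entries. There is a distribution of the data that is compatible with every effect vector in a neighborhood of $\boldsymbol\tau$. This holds even if $X=Z$ reveals the class up to a stratum-specific relabeling and every $q(u,t)$ is arbitrarily close to $1/(2k)$.

The roots retain a causal meaning when Assumption 2 fails. Write $w_g$ for the weight of stratum $g$.

**Proposition 5.2 (Varying Effects).** Suppose stratum $g$ has effects $\tau_{g,u}\in I_u$, where $I_1,\dots,I_k$ are disjoint compact intervals. If the $w_g$ are nonnegative and not all zero, then $\sum_g\mathbb E_gH_\lambda$ has exactly one root in each $I_u$. That root is a convex combination of $\tau_{1,u},\dots,\tau_{G,u}$.

## 6. Finite-Sample Estimation and Guarantees

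Let $\widehat P$ and $\widehat N$ be the averages of $H_\lambda$ and $H^+_\lambda$ over all strata and all ordered tuples of distinct units within a stratum. Appendix A obtains effect estimates $\widehat\tau_u$ from the roots of $\widehat P$, and a probability law $\widehat\Lambda$ from the residues of $\widehat N/\widehat P$.

**Assumption 3 (Average Relevance).** Every $w_g$ is nonnegative, and $\bar w=G^{-1}\sum_gw_g\ge w_0>0$.

Individual strata may be uninformative. The target law is

$$\Lambda=\sum_u\bar p_u\,\delta_{\tau_u},\qquad \bar{\mathbf p}=\frac{\sum_gw_g\mathbf p_g}{\sum_gw_g}.$$

When class proportions are shared, and in particular when $G=1$, this is the usual mixture of treatment effects.

### 6.1 Minimax Rates

Fix $\delta>0$. For $1\le\nu\le k$, let $\mathcal P_\nu$ contain the models satisfying Assumptions 1–3 in which no interval of length $\delta$ contains more than $\nu$ effects, counted with multiplicity. Thus $\mathcal P_1$ has separated effects and $\mathcal P_k$ has no gap condition. Put

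$$\rho_\nu=m^{-1/2}\,G^{-1/(2\nu)}.$$

Constants $c,C>0$ depend only on $k,w_0,\delta$ unless stated otherwise. All lower bounds assume $w_0<(2k)^{-2k}$, $\delta<1/k$, and proxy dimensions at least $k$. We write $W_1$ for the Wasserstein distance.

**Theorem 6.1 (Minimax Rate).** For every $G\ge1$ and every model in $\mathcal P_\nu$,

$$\mathbb E\max_u|\widehat\tau_u-\tau_u|\le C\rho_\nu\quad(m\ge2k),\qquad \mathbb E\,W_1(\widehat\Lambda,\Lambda)\le C\rho_\nu\quad(m\ge2k+1).$$

For either loss, every estimator has worst-case risk over $\mathcal P_\nu$ at least $c\rho_\nu$. If $m<2k$, that risk is at least $c$ for every $G$.

For separated effects, the rate is $(mG)^{-1/2}$, as if all units came from one population. For $G=1$, the whole effect law is estimated at rate $m^{-1/2}$ with no eigengap and no dependence on proxy dimension. Collisions slow the rate only when the data are divided among many strata.

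**Remark (Weak Proxies).** For $\lambda\in[-2,2]$, expanding the Pfaffians gives $|H_\lambda|\le\binom{2k}k$. Hoeffding's (1963) exponential bound for U-statistics and a union bound show that

$$\left\{\lambda\in[-2,2]:\ |\widehat P(\lambda)|\le\binom{2k}{k}\sqrt{\frac{2\log(2k/\eta)}{G\lfloor m/(2k)\rfloor}}\right\}$$

contains all the effects with probability at least $1-\eta$. This does not require Assumption 3.

### 6.2 Testing Homogeneity

Let $\bar\tau=k^{-1}\sum_u\tau_u$ and $D=\max_u|\tau_u-\bar\tau|$. Using the complex roots $\lambda_u$ of $\widehat P$, define the real statistic

$$\widehat S=\sum_u\lambda_u^2-\frac1k\Big(\sum_u\lambda_u\Big)^2,$$

with $\widehat S=0$ if $\deg\widehat P<k$.

**Theorem 6.2 (Detection Boundary).** Let $k\ge2$, $m\ge2k$ and $\eta\in(0,1/2)$, and allow constants to depend on $\eta$. Over $\mathcal P_k$, thresholding $\widehat S$ tests $D=0$ against $D\ge Cm^{-1/2}G^{-1/4}$ with both error probabilities at most $\eta$. No test achieves this against $D\ge cm^{-1/2}G^{-1/4}$.

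### 6.3 Continuous Covariates

Now observe $n$ i.i.d. units with a covariate $V\in[0,1]^d$ whose density is bounded above and away from zero. Assumption 1 holds given $V=v$, with weight $w(v)\ge0$. Fix the proxy dimensions and put

$$\Psi=(T^aY^bZX^\top)_{a,b\in\{0,1\}},\qquad M(v)=\mathbb E[\Psi\mid V=v].$$

Assume each coordinate of $M$ has Hölder-$s$ norm at most a fixed $L>1$. The covariate density need not be smooth. Constants here may depend on all the fixed quantities, and error means $\mathbb E\max_u|\widehat\tau_u-\tau_u|$.

**Theorem 6.3 (Smoothness Threshold).**

1. If the effects are constant and $\delta$-separated, and $\mathbb Ew(V)\ge w_0$, an estimator has error at most $C(n^{-1/2}+n^{-2s/d})$.
2. If $s<d/4$, the minimax error over that class is at least $cn^{-4s/(4s+d)}$. Hence the root-$n$ rate is attainable if and only if $s\ge d/4$.
3. Suppose instead that the effects have bounded Hölder-$\gamma$ norm with $0<\gamma\le1$, are $\delta$-separated at $v_0$, and $w(\cdot)\ge w_0$. Their values at $v_0$ can be estimated with error at most $C(n^{-\gamma/(2\gamma+d)}+n^{-2s/d})$.

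The first term in part 3 dominates at the same smoothness threshold that Kennedy et al. (2024) found without hidden confounding.

## 7. Discussion and Future Directions

Latent effects can be learned from strata in which the mixture itself cannot be learned. Matching $2k$ units reduces all nuisance parameters to one scalar weight, which does not affect the roots.

The results are theoretical and treat $k$ as fixed and known. The weights can be exponentially small in $k$, and we have not optimized constants. Three questions remain open:

- For unrestricted $\mathbf A_0,\mathbf A_1$, the threshold lies between $2k$ and $4k$, and we do not know its exact value.
- We have not shown that the additional unit used for the mixture weights is necessary.
- For $s<d/4$, the bounds in Theorem 6.3 do not match.

## Appendix A. Algorithm

1. Compute $\widehat P$, and also $\widehat N$ if $m\ge2k+1$. If $\deg\widehat P<k$, return zero effects and the point mass at zero.
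2. Take the real parts of the roots of $\widehat P$, clip them to $[-2,2]$, and sort them. These are the $\widehat\tau_u$.
3. For $x\in[-2,2]$, let $\widehat F(x)$ be the sum of the residues of $\widehat N/\widehat P$ at poles with real part at most $x$.
4. Clip $\widehat F$ to $[0,1]$ and take its increasing rearrangement. This is the distribution function of $\widehat\Lambda$ on $[-2,2)$. Place any remaining mass at $2$.

## Appendix B. Proofs and Auxiliary Lemmas

### Auxiliary Lemmas

For an antisymmetric bilinear form $\omega$, the bracket $[v_1,\dots,v_{2k}]=\operatorname{Pf}(\omega(v_i,v_j))$ is multilinear and alternating. Take

$$\omega((x,x'),(y,y'))=\langle x,y'\rangle-\langle x',y\rangle,$$

extended bilinearly to complex scalars. Put $\zeta=(Z,TZ)$ and $\xi=(X,RX,T)$, and let $\omega$ ignore the third coordinate. Then

$$(2k)!\,H_\lambda=[\zeta_1,\dots,\zeta_{2k}]\,[\xi_1,\dots,\xi_{2k}].$$

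To obtain $H_\lambda^+$, use $\omega+z\omega_0$ in the second bracket and differentiate at $z=0$, where

$$\omega_0((x,x',t),(y,y',t'))=\langle x,X_0\rangle t'-\langle y,X_0\rangle t .$$

Call a pair $(u,t)$ a *cell*.

**Lemma B.1 (Cell expansion).** Integrating out a unit $i\ge1$ amounts to substituting

$$\zeta_{ut}=(\mathbf a_t(u),t\mathbf a_t(u)),\qquad \xi_{ut}=(\mathbf b(u),(\lambda t-\mu_t(u))\mathbf b(u),t)$$

and summing over cells with weights $q(u,t)$. A term vanishes if two integrated units occupy the same cell. If integrated units occupy both cells of class $u$, then $\xi_{u1}$ may be replaced by the *difference vector*

$$\xi_{u1}-\xi_{u0}=(0,(\lambda-\tau_u)\mathbf b(u),1).$$

*Proof.* By Assumption 1, $\zeta$ and $\xi$ are independent given the cell, with the stated means. The rest follows because both brackets are multilinear and alternating. ∎

For complex $|\lambda|\le4$, put $\varepsilon=m^{-1/2}$, $\Delta_u=|\lambda-\tau_u|$, $\Delta=\min_u\Delta_u$, and

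$$\Omega(\lambda)=\prod_u(\Delta_u+\varepsilon)-\prod_u\Delta_u .$$

**Lemma B.2 (Weighted error bound).** Write $N=N_{\bar{\mathbf p}}$ and

$$\Xi=\sqrt G\,\sup_{|\lambda|\le4}\frac{|\widehat P-\bar wP|+\Delta\,|\widehat N-\bar wN|}{\Omega},$$

omitting the second term when $m=2k$. Then $\mathbb E\,\Xi\le C$, with $C$ depending only on $k$.

*Proof.* Let $\pi_j$ be the product of the $k-j$ largest $\Delta_u$, with $\pi_j=1$ for $j\ge k$. Fix $j$ arguments of the kernel and integrate out the others. In each surviving term, the integrated units occupy at least $2k-j$ distinct cells. They therefore occupy both cells of at least $k-j$ classes. When $j<k$, substitute difference vectors for $k-j$ such classes.

In $H_\lambda$, each difference vector contributes a factor $\lambda-\tau_u$. The conditional mean is thus at most $C\pi_j$ in modulus.

In $H_\lambda^+$, each pairing uses $\omega_0$ exactly once, and $\omega_0$ vanishes on two difference vectors. At most one factor is lost. Hence $\Delta$ times the modulus of the conditional mean is at most $C\pi_j$.

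Hoeffding's (1948) formula bounds the variance of a U-statistic by $C\sum_{j\ge1}m^{-j}\mathbb E|h_j|^2$, where $h_j$ is the conditional mean of the symmetrized kernel given $j$ arguments. Here $\sum_{j=1}^{2k+1}\varepsilon^j\pi_j\le C\Omega$. Theorem 4.1 and independence of strata give, for each $\lambda$,

$$\mathbb E|\widehat P-\bar wP|+\Delta\,\mathbb E|\widehat N-\bar wN|\le CG^{-1/2}\Omega .$$

To pass to the supremum, let $\phi$ be $1/\Omega$ or $\Delta/\Omega$. Choose $\lambda_0,\dots,\lambda_k$ in the disc to maximize $|\det(\phi(\lambda_i)\lambda_i^j)_{i,j=0}^k|$. By Cramer's rule, every polynomial $f$ of degree at most $k$ satisfies $\sup\phi|f|\le\sum_i\phi(\lambda_i)|f(\lambda_i)|$. These points are deterministic, so the pointwise bound finishes the proof. ∎

**Lemma B.3 (Polynomials on permutations).** Let $\boldsymbol\tau$ have distinct entries. Suppose $f(x_1,\dots,x_k)$ has degree at most $n_i$ in $x_i$, where $\sum_in_i<k$. If $f$ vanishes at every permutation of $\boldsymbol\tau$, then $f=0$.

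*Proof.* Order the variables so that $n_1\le\dots\le n_k$. Then $n_i\le i-1$, since otherwise $\sum_jn_j\ge i(k-i+1)\ge k$.

We prove the claim under the weaker condition $n_i\le i-1$ by induction on $k$, as in the classical argument for Artin's monomial basis. For $k=1$, $f$ is constant. For $k>1$, set $x_k=\tau_u$. The resulting polynomial vanishes at all permutations of the remaining entries, so it is zero. This holds for $k$ values of $x_k$, while $n_k\le k-1$. ∎

The lower bounds use *noiseless strata*. In these, $Y\in\{-1,1\}$ and $X=Z=e_{\sigma(U)}$, where $e_1,\dots,e_k$ are orthonormal and $\sigma$ is a permutation. We call $\sigma(U)$ the *label*. Such a stratum has $w=\prod_{u,t}q(u,t)$.

**Lemma B.4 (Moment matching).** Consider noiseless strata with $q\equiv1/(2k)$ and $\mu_0\equiv0$. For $\mathbf x\in[-1,1]^\ell$, let $Q_{\mathbf x}$ be the law of a stratum whose first $\ell$ labels receive a uniformly random permutation of the effects $\kappa\mathbf x$. The other effects are fixed. Suppose $\mathbf x$ and $\mathbf x'$ agree on all symmetric polynomials of degree below $\nu$. If $\kappa=c_0\rho_\nu$ with $c_0\le1/4$, then

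$$\chi^2(Q_{\mathbf x'}^{\otimes G}\,\|\,Q_{\mathbf x}^{\otimes G})\le e^{Cc_0^2}-1 .$$

*Proof.* Let $F_\theta$ be the law of one unit when the first $\ell$ labels have effects $\theta$. Then

$$\frac{F_{\theta'}}{F_\theta}=1+\sum_{v\le\ell}(\theta'_v-\theta_v)\phi_v,\qquad \phi_v=\mathbf 1\{\text{label}=v,\ T=1\}\frac{Y}{1+\theta_vY}.$$

The $\phi_v$ have mean zero under $F_\theta$, have disjoint supports, and are bounded by $2$.

Fix a permutation $\theta$ of $\kappa\mathbf x$. Expand $(Q_{\mathbf x'}-Q_{\mathbf x})/F_\theta^{\otimes m}$ over subsets $I$ of the units. Terms for distinct subsets are orthogonal. The coefficients for $I$ are differences of symmetric polynomials of degree at most $|I|$, so they vanish when $|I|<\nu$. Every other term is bounded by $2(4\kappa)^{|I|}$. Therefore

$$\sum\frac{(Q_{\mathbf x'}-Q_{\mathbf x})^2}{F_\theta^{\otimes m}}\le4\sum_{j\ge\nu}\frac{(16m\kappa^2)^j}{j!}\le\frac{Cc_0^2}{G}.$$

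By convexity, $1/Q_{\mathbf x}$ is at most the average of $1/F_\theta^{\otimes m}$ over $\theta$. The same bound thus holds for $\chi^2(Q_{\mathbf x'}\|Q_{\mathbf x})$. Finally, $1+\chi^2$ is multiplicative over independent strata. ∎

### Proof of Theorem 4.1 and Propositions 4.2 and 4.3

By Lemma B.1, only the $(2k)!$ bijections from units to cells contribute. Their contributions are equal, because a permutation changes both brackets by the same sign. List the control cells first and the treated cells second. We use the identity

$$\operatorname{Pf}\begin{pmatrix}*&\mathbf H\\-\mathbf H^\top&0\end{pmatrix}=(-1)^{k(k-1)/2}\det\mathbf H .$$

The first bracket has this form with $\mathbf H=\mathbf A_0^\top\mathbf A_1$. After substituting difference vectors, the second has this form with $\mathbf H=\mathbf B^\top\mathbf B\mathbf D_\lambda$, where $\mathbf D_\lambda=\operatorname{diag}(\lambda-\tau_u)$. The signs cancel. Multiplying by $\prod q(u,t)$ gives $wP(\lambda)$.

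The kernel $H^+_\lambda$ is linear in $X_0$, which may therefore be replaced by its mean $\mathbf B\mathbf p$. The second bracket then has $\mathbf H=\mathbf B^\top\mathbf B(\mathbf D_\lambda+z\mathbf p\mathbf 1^\top)$. The derivative of its determinant at zero is $\det(\mathbf B^\top\mathbf B)N_{\mathbf p}(\lambda)$. This proves Theorem 4.1.

In Proposition 4.2, the determinant is multilinear and alternating in the $\zeta_i$, and separately in the $\zeta_j'$. Each set of units must therefore fill all the cells. In the order above, the determinant equals $\det(\mathbf A_0^\top\mathbf A_0)\det(\mathbf A_1^\top\mathbf A_1)$. The primed Pfaffian equals $(-1)^{k(k-1)/2}\det(\mathbf B^\top\mathbf B)$. This gives the stated weight. Fixing $j$ units fixes at most $j$ unprimed units, so Lemma B.2 also holds. The upper bounds in Theorems 6.1 and 6.2 use only these two facts.

In case 1 of Proposition 4.3, the $\xi_{ut}$ are common to all units. The second bracket vanishes unless all cells are filled, and then it is a constant times $P(\lambda)$.

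In case 2, the vectors $q(u,t)\zeta_{ut}$ are common. The expectation is then a constant times

$$\sum_\sigma\operatorname{sgn}(\sigma)\,[\xi^{(1)}_{\sigma(1)},\dots,\xi^{(2k)}_{\sigma(2k)}],$$

where $\sigma$ ranges over bijections to cells and superscripts index units. This sum is multilinear and alternating in the $2k$ arrays $(\xi^{(i)}_{ut})_i$. Subtracting array $(u,0)$ from array $(u,1)$ extracts the factor $\lambda-\tau_u$ for each $u$. What remains does not depend on $\lambda$. ∎

### Proof of Theorem 5.1 and Proposition 5.2

Part 1 follows by dividing the observable polynomial $\mathbb EH_\lambda$ by its leading coefficient.

For part 2, let $\mathcal F_{\boldsymbol\tau}$ consist of the unit laws of noiseless strata with effects $\boldsymbol\tau$, any relabeling, $q$ near uniform, and $\mu_0$ near zero. Index cells by label $v$ and treatment $t$. A unit law then has $4k$ linear coordinates, $q_{vt}$ and $q_{vt}\mu_{vt}$.

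We claim that $\{F^{\otimes m}:F\in\mathcal F_{\boldsymbol\tau}\}$ spans all symmetric tensors of order $m$. Otherwise a nonzero homogeneous polynomial of degree $m$ vanishes on $\mathcal F_{\boldsymbol\tau}$. Write it as

$$\sum_{|\mathbf n|=m}q^{\mathbf n}f_{\mathbf n}(\mu),$$

where $f_{\mathbf n}$ has degree at most $n_{vt}$ in $\mu_{vt}$. The monomials $q^{\mathbf n}$ are linearly independent on any open subset of the simplex. Hence some nonzero $f_{\mathbf n}$ vanishes whenever $(\mu_{v1}-\mu_{v0})_v$ is a permutation of $\boldsymbol\tau$. This holds first for small baselines, and then for all baselines because $f_{\mathbf n}$ is a polynomial.

The commuting operators $\partial/\partial\mu_{v0}+\partial/\partial\mu_{v1}$ preserve this vanishing property and the degree bounds. Apply them as long as the result stays nonzero. We reach a nonzero polynomial annihilated by all of them, which is therefore a polynomial in $x_v=\mu_{v1}-\mu_{v0}$. Its degree in $x_v$ is at most $\min(n_{v0},n_{v1})$. These bounds sum to at most $m/2<k$, contradicting Lemma B.3. The claim follows.

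Choose a basis $F_1^{\otimes m},\dots,F_J^{\otimes m}$ from this spanning set, and let $Q$ be its uniform mixture. For $\boldsymbol\tau'$ near $\boldsymbol\tau$, change the treated means in each $F_j$ to obtain $F_j'\in\mathcal F_{\boldsymbol\tau'}$. The tensors $(F_j')^{\otimes m}$ still form a basis. By continuity, the coordinates of $Q$ in this basis are positive. They sum to one by comparison of total masses. Thus $Q$ is also a mixture of strata with effects $\boldsymbol\tau'$.

For Proposition 5.2, apply Theorem 4.1 to each stratum separately. On $I_u$, the polynomial equals a fixed sign times

$$\sum_g\Big(w_g\prod_{v\ne u}|\lambda-\tau_{g,v}|\Big)(\lambda-\tau_{g,u}).$$

This sum is nonpositive at the left endpoint and nonnegative at the right endpoint. It therefore has a root, which the display expresses as a convex combination. A polynomial of degree $k$ has no further roots. ∎

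### Proof of Theorem 6.1

*Effects.* For any $\lambda$, at most $\nu$ of the $\Delta_u$ are below $\delta/2$. Hence, for $|\lambda|\le4$ and $\Delta\ge\rho_\nu$,

$$\frac{\Omega}{\sqrt G\,|P|}=\frac{\prod_u(1+\varepsilon/\Delta_u)-1}{\sqrt G}\le\frac{C}{\sqrt G}\sum_{j=1}^\nu\Big(\frac\varepsilon\Delta\Big)^j\le\frac{C\rho_\nu}{\Delta}.$$

Set $r=C_1(1+\Xi)\rho_\nu$ with $C_1$ large. Then

$$|\widehat P-\bar wP|+\Delta|\widehat N-\bar wN|\le\frac r{2\Delta}\,\bar w|P|\qquad(\Delta\ge r,\ |\lambda|\le4).\tag{1}$$

If $r>1$, both losses are at most $4r$, so suppose $r\le1$. Consider the union of the open discs of radius $r$ about the effects. By Rouché's theorem, each component contains equally many roots of $\widehat P$ and $P$. In particular, $\deg\widehat P=k$. Each component has diameter at most $2kr$. Taking real parts, clipping and sorting cannot increase the largest matched error. Thus $\max_u|\widehat\tau_u-\tau_u|\le2kr$.

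*The law.* Since $|N/P|\le1/\Delta$, inequality (1) gives

$$|\widehat N/\widehat P-N/P|\le r/\Delta^2\qquad(\Delta\ge r,\ |\lambda|\le4).$$

Let $F$ be the distribution function of $\Lambda$, and take $x\in[-2,2]$ with $\Delta(x)>r$. Integrate around the boundary of $\{|\lambda|\le4,\ \operatorname{Re}\lambda\le x\}$. On its vertical side, $\Delta(x+iy)^2=\Delta(x)^2+y^2$. On its arc, $\Delta\ge2$. The residue theorem yields

$$|\widehat F(x)-F(x)|\le Cr/\Delta(x).$$

The set $\{x\in[-2,2]:\Delta(x)>r\}$ consists of at most $k+1$ intervals, and $\widehat F-F$ is constant on each. At the midpoint of such an interval $I$, we have $\Delta\ge|I|/2$. Hence $\int_I|\widehat F-F|\le Cr$. The remaining set has length at most $2kr$, and the clipped error there is at most one.

Increasing rearrangement cannot increase the $L^1$ distance to $F$. Since $W_1$ is the $L^1$ distance between distribution functions, $W_1(\widehat\Lambda,\Lambda)\le Cr$. Lemma B.2 gives $\mathbb Er\le C\rho_\nu$, proving both upper bounds.

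*Lower bounds.* Let $\mathbf x$ and $\mathbf x'$ list the points where the Chebyshev polynomial of degree $\nu$ equals $1/2$ and $-1/2$, respectively. They are distinct multisets in $[-1,1]$. Their elementary symmetric polynomials agree below degree $\nu$.

Apply Lemma B.4 with $\ell=\nu$ and remaining effects $u/k$ for $u>\nu$. For small $c_0$, both priors are supported in $\mathcal P_\nu$, and their data laws are within total variation $1/2$. Their targets differ by at least $c\rho_\nu$ in either loss. Le Cam's two-point inequality gives the bound.

If $m<2k$, apply Theorem 5.1(2) to $\tau_u=u/k-1/2$ and a small fixed shift of this vector. The two priors are supported in $\mathcal P_1$ and give identical data laws for every $G$. Their effect supports are a positive distance apart, so both risks are bounded below by a constant. ∎

### Proof of Theorem 6.2

Write $\widehat P=\sum_j\widehat c_j(\lambda-\bar\tau)^{k-j}$ and $S=\sum_u(\tau_u-\bar\tau)^2$. The first three coefficients of $\bar wP$ in this expansion are $\bar w$, $0$ and $-\bar wS/2$. Also,

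$$\widehat S=\frac{k-1}k\Big(\frac{\widehat c_1}{\widehat c_0}\Big)^2-\frac{2\widehat c_2}{\widehat c_0}.$$

Apply Cauchy's coefficient bound on circles centered at $\bar\tau$. Radius $1$ shows that the error in $\widehat c_0$ is at most $C\Xi\varepsilon/\sqrt G$. On the circle of radius $(D+\varepsilon)/5$, we have $\Omega\le C\varepsilon(D+\varepsilon)^{k-1}$. So for $j=1,2$, the error in $\widehat c_j$ is at most $C\Xi\varepsilon(D+\varepsilon)^{j-1}/\sqrt G$.

By Markov's inequality, $\Xi\le C/\eta$ with probability at least $1-\eta$. If $mG$ exceeds a sufficiently large constant, then on this event $\widehat c_0\ge w_0/2$ and

$$|\widehat S-S|\le C_2\,\varepsilon(D+\varepsilon)/\sqrt G\le C_2(\rho_2^2+\rho_2D).$$

Reject when $\widehat S>C_2\rho_2^2$. Since $S\ge D^2$, the decision is correct on this event if $D=0$ or $D\ge C\rho_2$. For the remaining bounded values of $mG$, enlarge $C$ so that the alternative is empty, and never reject.

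For the lower bound, apply Lemma B.4 with $\ell=k$, $\nu=2$, $\mathbf x=0$ and $\mathbf x'=(1,-1,0,\dots,0)$. For small $c_0$, the total variation distance is below $1-2\eta$. ∎

### Proof of Theorem 6.3

*Upper bounds.* The bracket representation shows that $H_\lambda=\Phi_\lambda(\Psi_1,\dots,\Psi_{2k})$ for a multilinear form $\Phi_\lambda$. By Theorem 4.1,

$$\Phi_\lambda(M(v),\dots,M(v))=w(v)P_v(\lambda),$$

where $P_v$ is the effect polynomial at $v$.

Split the sample equally into pilot and evaluation units. Partition $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/d}\rceil$. Fix disjoint small balls in the unit cube such that any choice of one point per ball gives unique interpolation by polynomials of degree at most $\lceil s\rceil-1$, with uniformly bounded Lagrange polynomials. Rescale these balls to each cube.

Call a cube *usable* if each of its balls contains at least $2k$ pilot covariates. For large $n$, this has probability at least $c$. In a usable cube, interpolate $\Psi$ on $2k$ disjoint sets of pilot units, selected using covariates only. Given all covariates, the interpolants $\widehat M_1,\dots,\widehat M_{2k}$ are independent and bounded. By Taylor's theorem, each has bias $O(h^s)$.

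For an evaluation unit $l$ in that cube, evaluate the interpolants at $V_l$ and set

$$\Gamma_l=\sum_{i=1}^{2k}\Phi_\lambda(\widehat M_1,\dots,\widehat M_{i-1},\Psi_l,\widehat M_{i+1},\dots,\widehat M_{2k})-(2k-1)\Phi_\lambda(\widehat M_1,\dots,\widehat M_{2k}).$$

Each pilot bias appears linearly in $2k-1$ terms of the sum and is cancelled by the last term. The conditional mean of $\Gamma_l$ is therefore $w(V_l)P_{V_l}(\lambda)+O(h^{2s})$, coefficient by coefficient.

For part 1, use all cubes and put $n_1=n$. For part 3, use the cubes within distance $h_1=n^{-1/(2\gamma+d)}$ of $v_0$, and put $n_1=nh_1^d$. Sum over evaluation units in the usable cubes of this region:

$$\widetilde P=n_1^{-1}\sum_l\Gamma_l,\qquad \widetilde w=n_1^{-1}\sum_lw(V_l).$$

Different cubes contribute independently given the covariates, and cube counts have bounded second moments. Each coefficient of $\widetilde P$ thus has expected conditional variance $O(1/n_1)$.

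We have $\mathbb E\widetilde w\ge c$. Resampling one covariate can affect $\widetilde w$ only if its old or new value lies in the region, an event of probability $O(n_1/n)$. On that event the mean squared change is $O(n_1^{-2})$. The Efron–Stein inequality gives $\operatorname{Var}\widetilde w=O(1/n_1)$. So $\widetilde w\ge c/2$ except with probability $O(1/n_1)$.

Let $P$ be the target polynomial, which is $P_{v_0}$ in part 3. The coefficients of $\widetilde P-\widetilde wP$ have expected size $O(n_1^{-1/2}+h^{2s})$, with an additional $O(h_1^\gamma)$ in part 3. By Rouché's theorem, $\delta$-separated roots are locally Lipschitz in the coefficients. Applying step 2 of Appendix A to $\widetilde P$ proves parts 1 and 3.

*Lower bound.* Take $V$ uniform, equally likely classes, and noiseless proxies with fixed labels. Classes $u\ge2$ have treatment probability $1/2$, baseline zero and effect $u/k$.

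Choose a smooth compactly supported $\varphi$ with $\sum_{z\in\mathbb Z^d}\varphi(\cdot-z)^2=1$. With $h=n^{-2/(4s+d)}$ and independent uniform signs $\sigma_z$, put $\psi(v)=\sum_z\sigma_z\varphi(v/h-z)$. Write $t^*=2T-1$. In class 1, let

$$\mathbb E[t^*\mid V]=\alpha\psi(V),\qquad \mathbb E[Y\mid T,V]=\beta\psi(V)-\alpha\beta t^* .$$

The effect is the constant $-2\alpha\beta$. Compare the two priors with $\alpha=c_0h^s$ and $\beta=\pm\alpha$. For small $c_0$ and large $n$, both are supported in the class of part 1.

Condition on covariates and classes, whose law is the same under both priors. Join two class-1 units if their covariates are within $Ch$ of each other. For large $C$, different connected components involve disjoint signs and are independent. A component of size $j$ has density, relative to the uniform law,

$$f(\alpha,\beta)=\mathbb E_\psi\prod_{i=1}^j(1+\alpha\psi_it_i^*)\big(1+y_i(\beta\psi_i-\alpha\beta t_i^*)\big)\ge4^{-j},$$

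where $\psi_i=\psi(V_i)$. For $j=1$ this equals $1$, because $\mathbb E\psi_i=0$ and $\mathbb E\psi_i^2=1$.

In general, symmetry of $\psi$ gives $f(-\alpha,-\beta)=f(\alpha,\beta)$. Hence $f(\alpha,\beta)-f(\alpha,-\beta)$ vanishes on both coordinate axes. Its mixed derivative is bounded by $C^j$, so its modulus is at most $C^j|\alpha\beta|$. The component thus contributes at most $C^j\alpha^4$ to the squared Hellinger distance.

Counting spanning trees bounds the expected number of components of size $j$ by $\binom njj^{j-2}(Ch^d)^{j-1}$. Since $s<d/4$, we have $nh^d\to0$. The total squared Hellinger distance is therefore at most

$$\alpha^4\sum_{j\ge2}n\,C^j(nh^d)^{j-1}\le C\alpha^4n^2h^d=Cc_0^4 .$$

The two effects differ by $4\alpha^2=4c_0^2n^{-4s/(4s+d)}$. For small $c_0$, Le Cam's inequality completes the proof. ∎
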